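\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EB}{\mathrm{EBSW}_p}
\newcommand{\SW}{\mathrm{SW}_p}
\newcommand{\W}{\mathrm{W}_p}

\title{Sharp Triangle Inequalities for the\\ Energy-Based Sliced Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy-based sliced Wasserstein (EBSW) distance weights each projecting direction by an energy function $f$ of the projected transport cost. Nguyen and Ho proved that it is a semi-metric and left the triangle inequality open. We settle this question for every order $p\geq1$, every dimension $d\geq2$, and every locally bounded energy function. With $\kappa=\sup f/\inf f$, the best constant in the relaxed triangle inequality lies between $\kappa^{1/p}$ and $\kappa^{2/p}$. It equals the first value for all monotone $f$ and the second for all periodic $f$. Hence, the EBSW is a quasi-metric exactly when $\kappa<\infty$, and a metric exactly when $f$ is constant. For the exponential energy, we show that every finite semi-metric space embeds isometrically in the EBSW. On a ball of radius $R$, the exponential and the shifted polynomial energies do give quasi-metrics, and we find the exact growth exponents of their constants. Finally, we prove that for every continuous positive energy, monotone or not, the EBSW has the same convergent sequences as the Wasserstein distance.
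\end{abstract}

\section{Introduction}
\label{sec:introduction}

The sliced Wasserstein (SW) distance~\cite{bonneel} compares two probability measures by averaging the transport costs between their one-dimensional projections. Each of these costs can be computed by sorting, and the resulting distance is a metric~\cite{bonnotte}. The triangle inequality is what allows one to split an error into an approximation part and a sampling part, or to replace a measure by a nearby one without changing its distances to other measures by much.

Many directions carry little information about a given pair of measures, so several variants replace the uniform slicing distribution. The triangle inequality survives when this distribution is fixed~\cite{ohana}. It also survives when one maximizes over a fixed family, as in the max sliced~\cite{deshpande}, distributional sliced~\cite{dsw}, and optimal sliced~\cite{osw} Wasserstein distances. To avoid the optimization, Nguyen and Ho~\cite{ebsw} introduced the energy-based sliced Wasserstein (EBSW) distance, whose slicing density is an explicit function of the two measures. Their main theorem~\cite[Theorem 1]{ebsw} gives non-negativity, symmetry, and the identity of indiscernibles, and they name the triangle inequality as an unresolved difficulty.

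Later work has developed measure-dependent slicing further~\cite{rpsw,tran,survey}. The closest result is the ``quasi''-triangle inequality for random-path slicing in~\cite[Theorem 1]{rpsw}. It evaluates all three sides with the slicing distribution of a single pair, so it does not compare the three actual distances. We know of no earlier determination of the energies for which the EBSW satisfies a triangle inequality, with or without a constant. In this paper, we give one. The key step is to show that the projected distances among several measures can be prescribed with great freedom, direction by direction.

\textbf{Contribution.} We make three contributions.

1. We bound the best triangle constant of the EBSW from both sides in terms of $\sup f/\inf f$. Both bounds are attained, and we obtain the exact constant for every monotone $f$. This classifies the energies that give a metric and those that give a quasi-metric, with no continuity or monotonicity assumption (Theorem~\ref{theo:main}).

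2. We study unbounded energies, which include those used in~\cite{ebsw}. Among continuous increasing positive energies, we characterize those for which every finite semi-metric is a matrix of EBSW distances (Theorem~\ref{theo:universal}). For measures in a ball, we prove relaxed triangle inequalities with optimal exponents in the radius (Theorem~\ref{theo:ball}).

3. We identify convergence under the EBSW for all continuous positive energies (Theorem~\ref{theo:topology}), and we treat the population distances of two Monte Carlo estimators (Proposition~\ref{prop:mc}). These results also correct two statements in~\cite{ebsw}.

\textbf{Organization.} Section~\ref{sec:background} recalls the EBSW and related inequalities for means. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:conclusion} describes what remains open. All proofs are in Appendix~\ref{sec:proofs}.

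\textbf{Notations.} Throughout, $p\geq1$ and $d\geq2$; for $d=1$ the EBSW is the Wasserstein distance $\W$. We write $\U$ for the uniform probability measure on the unit sphere $\Sp$, and $\E[g]=\int g\,d\U$ for a function $g$ on $\Sp$. The closed centered ball of radius $R$ is $\BB_R$, and $\PP(\BB_R)$ is the set of probability measures on it. The set $\PP_p(\R^d)$ consists of the probability measures with $\|\mu\|_p:=(\int|x|^pd\mu)^{1/p}<\infty$. The image of $\mu$ under $x\mapsto\theta^\top x$ is $\theta\sharp\mu$, and $e_1$ is the first coordinate vector.

\section{Background}
\label{sec:background}

We begin with the distances that we compare and the elementary facts that we use about them.

\textbf{Sliced Wasserstein.} We call $g_{\mu,\nu}(\theta)=\W(\theta\sharp\mu,\theta\sharp\nu)$ the \emph{profile} of $\mu,\nu\in\PP_p(\R^d)$. The SW distance is $\SW(\mu,\nu)=\E[g_{\mu,\nu}^p]^{1/p}$. A profile is even, and it vanishes identically only if $\mu=\nu$. Projecting couplings and using the triangle inequality of $\W$ gives
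\begin{align}
\label{eq:profile}
g_{\mu,\nu}\leq\W(\mu,\nu),\qquad
g_{\mu_1,\mu_3}\leq g_{\mu_1,\mu_2}+g_{\mu_2,\mu_3},\qquad
|g_{\mu,\nu}(\theta)-g_{\mu,\nu}(\omega)|\leq(\|\mu\|_p+\|\nu\|_p)|\theta-\omega|.
\end{align}

\textbf{Energy-based sliced Wasserstein.} An \emph{energy function} is a Borel function $f:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and bounded on bounded sets. The last condition keeps the normalizing constant finite. We allow $f(0)=0$ in order to cover $f(x)=x$, which appears in the experiments of~\cite{ebsw}. Let $F(x)=f(x^p)$. For a continuous $g:\Sp\to[0,\infty)$, put
\begin{align*}
A(g)=\E[g^pF(g)],\qquad B(g)=\E[F(g)],\qquad M(g)=\left(\frac{A(g)}{B(g)}\right)^{1/p},
\end{align*}
with $M(0)=0$. The EBSW distance~\cite{ebsw} is $\EB(\mu,\nu;f)=M(g_{\mu,\nu})$. The energies proposed in~\cite{ebsw} are $e^x$ and $x^q+\varepsilon$ with $q,\varepsilon>0$.

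We always have $M(g)\leq\max g$. If $f$ is nondecreasing, then $g^p$ and $F(g)$ have nonnegative covariance, so $\SW\leq\EB$~\cite[Proposition 1]{ebsw}. If $f$ is nonincreasing, the reverse inequality holds for the same reason.

\textbf{Minkowski inequalities for means.} The functional $M$ is a Bajraktarevi\'c mean, and it is a Gini mean when $f(x)=x^q$. Subadditivity of such means is a classical subject~\cite{losonczi,pales}; see~\cite{grunwald} for recent work. Those results concern arbitrary positive vectors. Our question involves only triples of profiles, which are related by an inequality rather than by a sum. We therefore need to know which triples come from probability measures.

\section{Triangle Inequalities for Energy-Based Sliced Wasserstein}
\label{sec:main}

We first construct measures with prescribed profiles. We then use them to determine the metric properties of the EBSW, before turning to bounded supports and to estimators.

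\subsection{Prescribing the Projected Distances}

\begin{proposition}
\label{prop:realization}
Let $\eta\in(0,1)$ and $T>0$. Let $\mathcal V$ be a finite-dimensional space of smooth even real functions on $\Sp$, and let $\mathcal V_T=\{u\in\mathcal V:\max|u|\leq T\}$. There are an affine map $u\mapsto\mu_u$ from $\mathcal V_T$ to $\PP_p(\R^d)$, with $\mu_u\leq2\mu_0$, and a continuous function $D$ on $[-T,T]^2$ such that
\begin{align*}
g_{\mu_u,\mu_v}(\theta)=D(u(\theta),v(\theta)),\qquad
(1-\eta)|s-t|\leq D(s,t)\leq(1+\eta)|s-t|
\end{align*}
for all $u,v\in\mathcal V_T$, $\theta\in\Sp$, and $s,t\in[-T,T]$.
\end{proposition}

We prove Proposition~\ref{prop:realization} in Appendix~\ref{subsec:realization}. The proof combines two known ideas. One is the inversion of the Radon transform on functions whose Fourier transforms vanish near zero~\cite{helgason}. The other is the linearization of transport distances around a positive density, which Park and Slep\v{c}ev~\cite{park} use to study the local geometry of the SW. The profiles above are exactly constant wherever $u$ and $v$ are constant, which lets us handle discontinuous energies.

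\subsection{Metric and Topological Properties}

\begin{definition}
The triangle constant $K_p(f)$ is the smallest $K\geq1$ such that
\begin{align}
\label{eq:triangle}
\EB(\mu_1,\mu_3;f)\leq K\big(\EB(\mu_1,\mu_2;f)+\EB(\mu_2,\mu_3;f)\big)
\end{align}
for all $\mu_1,\mu_2,\mu_3\in\PP_p(\R^d)$, with $K_p(f)=\infty$ if there is none. The EBSW is a quasi-metric if $K_p(f)<\infty$. The constant $K_p(f;R)$ is defined in the same way on $\PP(\BB_R)$.
\end{definition}

\textbf{Metricity.} Our main result determines when \eqref{eq:triangle} holds.

\begin{theorem}
\label{theo:main}
For any $p\geq1$, $d\geq2$, and energy function $f$, let $\kappa=\sup f/\inf f\in[1,\infty]$. Then
\begin{align*}
\kappa^{1/p}\leq K_p(f)\leq\kappa^{2/p}.
\end{align*}
In particular, the EBSW is a metric if and only if $f$ is constant, and it is a quasi-metric if and only if $0<\inf f\leq\sup f<\infty$. Moreover:

(a) If $f$ is monotone, then $K_p(f)=\kappa^{1/p}$.

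(b) If $f$ is periodic, then $K_p(f)=\kappa^{2/p}$.

(c) If $f$ is continuous, restricting \eqref{eq:triangle} to empirical measures does not change $K_p(f)$.
\end{theorem}

The proof is in Appendix~\ref{subsec:main}. The SW is thus the only metric in the EBSW family. However, clipping the energy restores a relaxed triangle inequality whose constant does not depend on the dimension.

\begin{example}
The clipped exponential $f(x)=\min\{e^x,c\}$ with $c\geq1$ has $K_p(f)=c^{1/p}$. The sigmoid $f(x)=1/(1+e^{-x})$ has $K_p(f)=2^{1/p}$, and $f(x)=2+\sin x$ has $K_p(f)=9^{1/p}$. The energies $e^x$, $e^{-x}$, $x^q+\varepsilon$, and $x^q$ all have $K_p(f)=\infty$.
\end{example}

\textbf{Universality.} When $K_p(f)=\infty$, one might still hope for a weaker relation among the distances. Whether there is one depends on the growth of $f$.

\begin{theorem}
\label{theo:universal}
Let $f$ be a continuous nondecreasing energy function with $f(0)>0$.

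(a) Suppose that $\sup_x f(2x)/f(x)=\infty$. For any $N\geq2$ and any positive numbers $(m_{ij})_{1\leq i<j\leq N}$, there are finitely supported probability measures $\mu_1,\ldots,\mu_N$ on $\R^d$ with $\EB(\mu_i,\mu_j;f)=m_{ij}$ for all $i<j$.

(b) Suppose that $\sup_x f(2x)/f(x)<\infty$. There is a constant $C$, depending only on $f$ and $p$, such that the distances $m_{ij}=\EB(\mu_i,\mu_j;f)$ among any four measures satisfy
$$\min\{m_{12},m_{23},m_{34}\}\leq C\max\{m_{13},m_{14},m_{24}\}.$$
In particular, the conclusion of (a) fails.
\end{theorem}

The proof is in Appendix~\ref{subsec:universal}. For the exponential energy, the semi-metric axioms are therefore the only constraints on finitely many EBSW distances. For instance, no positive power of the EBSW is a metric.

\textbf{Convergence.} In contrast to the triangle inequality, the notion of convergence hardly depends on $f$.

\begin{theorem}
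\label{theo:topology}
Let $f$ be a positive energy function such that $1/f$ is also bounded on bounded sets. For $\mu_k,\mu\in\PP_p(\R^d)$, we have $\EB(\mu_k,\mu;f)\to0$ if and only if $\W(\mu_k,\mu)\to0$.
\end{theorem}

The proof is in Appendix~\ref{subsec:topology}. For the SW, this equivalence is due to Bayraktar and Guo~\cite{bayraktar}, and the case of nondecreasing $f$ follows from $\SW\leq\EB\leq\W$. The new point is that $f$ may oscillate or decay arbitrarily fast.

Theorem 2 of~\cite{ebsw} asserts equivalence with weak convergence alone, but convergence of the $p$-th moments is also needed. Indeed, $\mu_k=(1-\frac1k)\delta_0+\frac1k\delta_{k^{1/p}e_1}$ converges weakly to $\delta_0$, while $g_{\mu_k,\delta_0}(\theta)=|\theta_1|$ for every $k$.

\subsection{Bounded Supports and Monte Carlo Estimators}

\textbf{Bounded supports.} Point clouds and color palettes lie in bounded sets. There, the two energies proposed in~\cite{ebsw} give quasi-metrics. Comparing the EBSW with the SW only yields $K_p(e^x;R)\leq e^{(2R)^p/p}$ and $K_p(x^q+\varepsilon;R)=\mathcal O(R^q)$. The true growth is slower.

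\begin{theorem}
\label{theo:ball}
Fix $p\geq1$, $d\geq2$, and $q,\varepsilon>0$.

(a) For $f(x)=e^x$, we have $K_p(f;R)=R^{\frac{(d-1)(1-2^{-p})}{p}+o(1)}$ as $R\to\infty$.

(b) For $f(x)=x^q+\varepsilon$, there are constants $c,C>0$ such that, for all $R\geq1$,
$$c\,R^{\frac{q}{q+1}\cdot\frac{d-1}{pq+d-1}}\leq K_p(f;R)\leq C\,R^{\frac{q}{q+1}\cdot\frac{d-1}{pq+d-1}}.$$

(c) For $f(x)=x^q$, we have $K_p(f;R)=\infty$ for every $R>0$.
\end{theorem}

The proof is in Appendix~\ref{subsec:ball}. The exponent grows linearly with $d$ for the exponential energy, whereas it stays below one for the shifted polynomial. Part (c) shows that the shift $\varepsilon$ cannot be dropped.

The lower bounds adapt the thin, moment-matched perturbations of Carlier, Figalli, M\'erigot, and Wang~\cite{carlier}, as presented by Niles-Weed and Shkrob~\cite[Section 2]{nilesweed}, who use them to compare sliced and classical Wasserstein distances. Here we need three such measures, one of which is almost a midpoint of the other two.

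\textbf{Monte Carlo estimators.} Importance sampling with $L$ independent uniform directions $\theta^1,\ldots,\theta^L$ has the population distance~\cite[Definition 3]{ebsw}
\begin{align*}
\mathrm{IWSW}_p(\mu,\nu;f)=\left(\E\left[\frac{\sum_{l=1}^Lg_{\mu,\nu}(\theta^l)^pF(g_{\mu,\nu}(\theta^l))}{\sum_{l=1}^LF(g_{\mu,\nu}(\theta^l))}\right]\right)^{1/p}.
\end{align*}
The exact triangle inequality fails even for small balls and for two directions.

\begin{proposition}
\label{prop:mc}
Let $f$ be continuous and nondecreasing with $f(0)>0$, and let $R>0$ and $L\geq2$. Each of $\EB$ and $\mathrm{IWSW}_p$ is a metric on $\PP(\BB_R)$ if and only if $f$ is constant on $[0,(2R)^p]$.
\end{proposition}

The proof is in Appendix~\ref{subsec:mc}. Conditioning on the proposals shows that sampling importance resampling has the same population distance. The triangle inequality claimed for it in~\cite[Appendix B.3]{ebsw} therefore fails; the argument there uses one law of directions for all three pairs. Our proof also applies to the importance weighted random-path distance with $L\geq2$ and the same energies, for which the question was left open in~\cite{rpsw}.

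\section{Limitations and Conclusion}
\label{sec:conclusion}

\textbf{Limitations.} When $1<\kappa<\infty$ and $f$ is neither monotone nor periodic, we locate $K_p(f)$ only within the interval of Theorem~\ref{theo:main}. We do not determine the factor $R^{o(1)}$ in Theorem~\ref{theo:ball}(a). All constants describe the worst case, and we have not measured the violations on real data.

\textbf{Conclusion.} We have resolved the triangle inequality problem for the EBSW. Only constant energies give a metric, and only energies bounded away from zero and infinity give a quasi-metric. For monotone energies, the optimal constant is $(\sup f/\inf f)^{1/p}$. The exponential energy realizes every finite semi-metric, but on a ball it satisfies a relaxed triangle inequality with a constant that is polynomial in the radius.

\begin{thebibliography}{99}
\bibitem{bayraktar} E.~Bayraktar and G.~Guo. Strong equivalence between metrics of Wasserstein type. \emph{Electron. Commun. Probab.}, 26, 2021.
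\bibitem{bonneel} N.~Bonneel, J.~Rabin, G.~Peyr\'e, and H.~Pfister. Sliced and Radon Wasserstein barycenters of measures. \emph{J. Math. Imaging Vision}, 51, 2015.
\bibitem{bonnotte} N.~Bonnotte. \emph{Unidimensional and Evolution Methods for Optimal Transportation}. PhD thesis, Universit\'e Paris-Sud, 2013.
\bibitem{carlier} G.~Carlier, A.~Figalli, Q.~M\'erigot, and Y.~Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.
\bibitem{deshpande} I.~Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. In \emph{CVPR}, 2019.
\bibitem{grunwald} R.~Gr\"unwald and Zs.~P\'ales. Local and global H\"older- and Minkowski-type inequalities for nonsymmetric generalized Bajraktarevi\'c means. arXiv:2412.05648, 2024.
\bibitem{helgason} S.~Helgason. \emph{Integral Geometry and Radon Transforms}. Springer, 2011.
\bibitem{kulpa} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104, 1997.
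\bibitem{losonczi} L.~Losonczi. Subadditive Mittelwerte. \emph{Arch. Math.}, 22, 1971.
\bibitem{survey} K.~Nguyen. An introduction to sliced optimal transport: Foundations, advances, extensions, and applications. arXiv:2508.12519, 2025.
\bibitem{osw} K.~Nguyen. Optimal sliced Wasserstein via slicing measures. arXiv:2612.38371, 2026.
\bibitem{ebsw} K.~Nguyen and N.~Ho. Energy-based sliced Wasserstein distance. In \emph{NeurIPS}, 2023. arXiv:2304.13586.
\bibitem{dsw} K.~Nguyen, N.~Ho, T.~Pham, and H.~Bui. Distributional sliced-Wasserstein and applications to generative modeling. In \emph{ICLR}, 2021.
\bibitem{rpsw} K.~Nguyen, S.~Zhang, T.~Le, and N.~Ho. Sliced Wasserstein with random-path projecting directions. In \emph{ICML}, 2024. arXiv:2401.15889.
\bibitem{nilesweed} J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.
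\bibitem{ohana} R.~Ohana, K.~Nadjahi, A.~Rakotomamonjy, and L.~Ralaivola. Shedding a PAC-Bayesian light on adaptive sliced-Wasserstein distances. In \emph{ICML}, 2023.
\bibitem{pales} Zs.~P\'ales. A generalization of the Minkowski inequality. \emph{J. Math. Anal. Appl.}, 90, 1982.
\bibitem{park} S.~Park and D.~Slep\v{c}ev. Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134, 2023.
\bibitem{tran} H.~Tran, Y.~Bai, A.~Shahbazi, J.~R.~Hershey, and S.~Kolouri. Understanding learning with sliced-Wasserstein requires rethinking informative slices. arXiv:2411.10651, 2024.
\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\bf\Large Supplement to ``Sharp Triangle Inequalities for the\\ Energy-Based Sliced Wasserstein Distance''}
\end{center}

This supplement proves the results in the order in which they are stated.

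\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:realization}}
\label{subsec:realization}

We first record the linearization of $\W$ on the line.

\begin{lemma}
\label{lem:linear}
Let $\rho$ be a positive continuous probability density on an open interval $I$, with finite $p$-th moment. Let $\psi\in C^1(I)$ be not identically zero, tend to zero at both ends of $I$, and satisfy $|\psi|+|\psi'|\leq C\rho$. For $|s|<1/(2C)$, let $\alpha_s$ be the probability measure with density $\rho+s\psi'$. Put $c_\psi=(\int_I|\psi|^p\rho^{1-p})^{1/p}\in(0,\infty)$. For every $\eta\in(0,1)$, there is $s_0>0$ such that
$$(1-\eta)c_\psi|s-t|\leq\W(\alpha_s,\alpha_t)\leq(1+\eta)c_\psi|s-t|\qquad\text{for }|s|,|t|\leq s_0.$$
\end{lemma}

\begin{proof}
Let $G$ be the distribution function of $\rho$. The distribution function of $\alpha_s$ is $G+s\psi$, and its derivative is at least $\rho/2$. By the implicit function theorem, for each $z\in(0,1)$ the quantile $Q_s(z)$ of $\alpha_s$ is continuously differentiable in $s$, with
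$$\dot Q_s(z)=-\frac{\psi}{\rho+s\psi'}\big(Q_s(z)\big).$$
Since $|\dot Q_s|\leq2C$, dominated convergence gives $\dot Q_s\to\dot Q_0$ in $L^p(0,1)$ as $s\to0$. A change of variables gives $\|\dot Q_0\|_{L^p}=c_\psi$. For small $s_0$ and $|s|,|t|\leq s_0$, we obtain
$$\|Q_s-Q_t-(s-t)\dot Q_0\|_{L^p}\leq|s-t|\sup_{|r|\leq s_0}\|\dot Q_r-\dot Q_0\|_{L^p}\leq\eta c_\psi|s-t|.$$
The claim follows from $\W(\alpha_s,\alpha_t)=\|Q_s-Q_t\|_{L^p}$.
\end{proof}

We now prove the proposition. We use the convention $\widehat\varphi(\xi)=\int e^{-i\xi^\top x}\varphi(x)dx$. Fix a nonzero real even function $a\in C_c^\infty(\R\setminus\{0\})$. Let $\psi$ be the real Schwartz function with $\widehat\psi(r)=a(r)/(ir)$, so that $\widehat{\psi'}=a$. For $u\in\mathcal V$, define $\varphi_u$ on $\R^d$ by
$$\widehat{\varphi_u}(\xi)=u(\xi/|\xi|)\,a(|\xi|).$$
The right-hand side is real, even, smooth, compactly supported, and zero near the origin. Hence, $\varphi_u$ is a real Schwartz function with integral zero, and it is linear in $u$. The projection of $\varphi_u\,dx$ along $\theta$ has Fourier transform $r\mapsto\widehat{\varphi_u}(r\theta)=u(\theta)a(r)$, because $u$ and $a$ are even. This projection therefore has density $u(\theta)\psi'$.

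Let $P$ be the probability density on $\R^d$ proportional to $(1+|x|^2)^{-(d+p+1)/2}$. It has a finite $p$-th moment, and all its projections have the same density $\rho(t)\propto(1+t^2)^{-(p+2)/2}$. Since $\psi$ is a Schwartz function, Lemma~\ref{lem:linear} applies to $\rho$ and $\psi$. Since $\mathcal V$ is finite-dimensional, $|\varphi_u|\leq C'P$ for some $C'$ and all $u\in\mathcal V_T$.

Choose $\tau>0$ with $\tau C'\leq1$ and $\tau T\leq s_0$. Then $P+\tau\varphi_u$ is a probability density bounded by $2P$, and its projection along $\theta$ is $\alpha_{\tau u(\theta)}$. Let $\mu_u$ be its image under $x\mapsto x/(c_\psi\tau)$, and put
$$D(s,t)=\frac{\W(\alpha_{\tau s},\alpha_{\tau t})}{c_\psi\tau}.$$
The formula for the profiles holds by construction, and Lemma~\ref{lem:linear} gives the bounds on $D$. The upper bound and the triangle inequality of $\W$ show that $D$ is continuous. \qed

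\subsection{Proof of Theorem~\ref{theo:main}}
\label{subsec:main}

\textbf{Upper bounds.} We may assume $\kappa<\infty$. The weight $F(g)/B(g)$ lies in $[\kappa^{-1},\kappa]$, so
$$\kappa^{-1/p}\,\SW\leq\EB\leq\kappa^{1/p}\,\SW.$$
The triangle inequality of the SW gives $K_p(f)\leq\kappa^{2/p}$. If $f$ is monotone, one of the two factors above can be replaced by $1$, as recalled in Section~\ref{sec:background}. In that case, $K_p(f)\leq\kappa^{1/p}$.

\textbf{Profiles with two levels.} For the lower bounds, we may assume $K:=K_p(f)<\infty$. For $x\geq0$ and $h,\lambda>0$, put
$$J(x,h,\lambda)=\left(\frac{x^pF(x)+\lambda h^pF(h)}{F(x)+\lambda F(h)}\right)^{1/p}.$$
We claim that, for all $x,z\geq0$ and $h,k,\lambda>0$,
\begin{align}
\label{eq:twolevel}
J(z,k,\lambda)\leq K\big(J(x,h,\lambda)+\max\{|x-z|,|h-k|\}\big).
\end{align}
Let $\delta=\lambda/(1+\lambda)$ and $\eta\in(0,1/2)$. Since $d\geq2$, the law of $\theta_1^2$ has no atoms. Hence, there is a smooth function $\chi$ of $\theta_1^2$, with values in $[0,1]$, such that $\U(\chi=1)\geq\delta-\eta$ and $\U(\chi=0)\geq1-\delta-\eta$.

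Apply Proposition~\ref{prop:realization} to $\mathcal V=\mathrm{span}\{1,\chi\}$ and $T=2\max\{x,z,h,k\}$. For each $y\in\{x,z,h,k\}$, the intermediate value theorem gives $\bar y\in[y/(1+\eta),y/(1-\eta)]$ with $D(0,\bar y)=y$. Set
$$u=\bar x(1-\chi)+\bar h\chi,\qquad v=\bar z(1-\chi)+\bar k\chi.$$
The profile $g_{\mu_0,\mu_u}$ equals $x$ on $\{\chi=0\}$, equals $h$ on $\{\chi=1\}$, and is at most $2T$ everywhere. The function $F$ is bounded on $[0,2T]$, and $F(h)>0$. Therefore, $\EB(\mu_0,\mu_u;f)\to J(x,h,\lambda)$ as $\eta\to0$. Similarly, $\EB(\mu_0,\mu_v;f)\to J(z,k,\lambda)$. Finally,
$$\EB(\mu_u,\mu_v;f)\leq\max g_{\mu_u,\mu_v}\leq(1+\eta)\max\{|\bar x-\bar z|,|\bar h-\bar k|\}.$$
Applying \eqref{eq:triangle} to $(\mu_0,\mu_u,\mu_v)$ and letting $\eta\to0$ proves \eqref{eq:twolevel}.

\textbf{General lower bound.} Take $k=h$ and $\lambda=h^{-p/2}/F(h)$. For any fixed $y\geq0$,
$$\frac{J(y,h,\lambda)^p}{h^{p/2}}=\frac{h^{-p/2}y^pF(y)+1}{F(y)+h^{-p/2}}\longrightarrow\frac1{F(y)}\in(0,\infty]\qquad\text{as }h\to\infty.$$
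Fix $x,z\geq0$ with $F(x)>0$, divide \eqref{eq:twolevel} by $h^{1/2}$, and let $h\to\infty$. We obtain $F(z)>0$ and $F(x)\leq K^pF(z)$. Thus, $\kappa\leq K^p$. This proves the two-sided estimate and (a).

\textbf{Periodic energies.} Let $f$ have period $\tau>0$; then $f$ is positive everywhere. Fix $a,b\geq0$. In \eqref{eq:twolevel}, take
$$x^p=b,\qquad z^p=a,\qquad h^p=a+n\tau,\qquad k^p=b+n\tau$$
for an integer $n\geq1$. Both $|x-z|$ and $|h-k|$ are at most $|a-b|^{1/p}$. Dividing by $(n\tau)^{1/p}$ and letting $n\to\infty$ gives
$$\frac{\lambda f(b)}{f(a)+\lambda f(b)}\leq K^p\frac{\lambda f(a)}{f(b)+\lambda f(a)}.$$
We divide by $\lambda$ and let $\lambda\to0$ to find $(f(b)/f(a))^2\leq K^p$. This proves (b).

\textbf{Empirical measures.} By \eqref{eq:profile}, convergence of two measures in $\W$ implies uniform convergence of their profile. For continuous $f$, the EBSW is therefore $\W$-continuous at every pair of distinct measures. Only triples of distinct measures can violate \eqref{eq:triangle}, and empirical measures are dense in $\PP_p(\R^d)$. This proves (c). \qed

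\subsection{Proof of Theorem~\ref{theo:universal}}
\label{subsec:universal}

(a) We use the Poincar\'e--Miranda theorem~\cite{kulpa}: a continuous map $\Phi:[0,h]^n\to\R^n$ has a zero if, for each coordinate $e$, we have $\Phi_e\leq0$ on the face $\{t_e=0\}$ and $\Phi_e\geq0$ on the face $\{t_e=h\}$. Here $n=\binom N2$, and the coordinates are the pairs $e=ij$ with $i<j$.

\textbf{Construction.} Let $m_-$ and $m_+$ be the smallest and the largest of the $m_e$, and put $c=m_-^pF(0)/(4n)$. The ratio $F(3b/2)/F(b)$ is unbounded, since otherwise applying the bound twice would bound $f(2x)/f(x)$. The ratio is bounded when $b$ stays bounded. Hence, we can choose $b\geq2m_+$ such that
$$\delta:=\frac{c}{b^pF(b)}\leq\frac1{4n},\qquad c\,\frac{F(3b/2)}{F(b)}\geq m_+^pF(m_+)+1.$$
Choose smooth functions $\chi_e$ of $\theta_1^2$, with values in $[0,1]$ and disjoint supports, such that $\U(\chi_e=1)\geq\delta$ and $\U(\chi_e\neq0)\leq2\delta$. Let $h=7b/8$. For $t\in[0,h]^n$, define
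$$u_i^t=\sum_{j>i}t_{ij}\chi_{ij}-\sum_{j<i}t_{ji}\chi_{ji}.$$
For $e=ij$, the function $|u_i^t-u_j^t|$ equals $2t_e\chi_e$ on $\{\chi_e\neq0\}$. It is at most $h$ on $\{\chi_{e'}\neq0\}$ for $e'\neq e$, and it is zero elsewhere.

Apply Proposition~\ref{prop:realization} to the span of the $\chi_e$, with $T=h$ and $\eta=1/7$. Let $g_e^t$ be the profile of $\mu_{u_i^t}$ and $\mu_{u_j^t}$, and put
$$\Phi_e(t)=A(g_e^t)-m_e^pB(g_e^t)=\E\big[((g_e^t)^p-m_e^p)F(g_e^t)\big].$$

\textbf{Signs on the faces.} If $t_e=0$, then $g_e^t\leq8h/7=b$, and $g_e^t$ vanishes outside a set of measure at most $2n\delta$. Thus,
$$\Phi_e(t)\leq2n\delta b^pF(b)-m_-^pF(0)=-m_-^pF(0)/2.$$
If $t_e=h$, then $g_e^t\geq12h/7=3b/2$ on $\{\chi_e=1\}$. We have $(3b/2)^p-m_+^p\geq b^p$, and the integrand of $\Phi_e$ is everywhere at least $-m_+^pF(m_+)$. Thus,
$$\Phi_e(t)\geq\delta b^pF(3b/2)-m_+^pF(m_+)\geq1.$$

\textbf{Finite supports.} For $\zeta>0$, choose a Borel map $S:\R^d\to\R^d$ with finite range and $2\int|S(x)-x|^pd\mu_0\leq\zeta^p$. Since $\mu_u\leq2\mu_0$, we have $\W(S\sharp\mu_u,\mu_u)\leq\zeta$ for all $u\in\mathcal V_T$. Replacing every $\mu_u$ by $S\sharp\mu_u$ changes every profile by at most $2\zeta$. The profiles are uniformly bounded and $F$ is continuous, so the signs on the faces persist for small $\zeta$.

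The new measures live on a fixed finite set, and their weights are affine in $t$. The new map $\Phi$ is therefore continuous, so it has a zero. At that zero, the EBSW distance of each pair $e$ equals $m_e$.

\medskip
(b) The assumption gives $C_0:=\sup_xF(3x)/F(x)<\infty$. Let $g_e$ be the six profiles, and let $g_*=\max_eg_e$. Each of the edge sets $\Gamma=\{12,23,34\}$ and $\Gamma'=\{13,14,24\}$ is a path through all four points. By \eqref{eq:profile}, $g_*\leq3\max_{e\in\Gamma}g_e$ and $g_*\leq3\max_{e\in\Gamma'}g_e$. Hence,
$$B(g_*)\leq C_0\sum_{e\in\Gamma}B(g_e),\qquad A(g_*)\leq3^pC_0\sum_{e\in\Gamma'}A(g_e).$$
Let $e\in\Gamma$ and $e'\in\Gamma'$ give the largest terms of the respective sums. Since $A(g_e)\leq A(g_*)$ and $B(g_{e'})\leq B(g_*)$, we obtain
$$M(g_e)^p\leq3C_0M(g_*)^p\leq3^{p+2}C_0^2M(g_{e'})^p,$$
which is the claimed inequality. \qed

\subsection{Proof of Theorem~\ref{theo:topology}}
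\label{subsec:topology}

One implication follows from $\EB\leq\W$. For the other, we first show that a measure with a large moment cannot be close to $\mu$ in the EBSW.

Let $a=\|\mu\|_p+1$. For $\nu\in\PP_p(\R^d)$, consider the seminorm $N(v)=(\int|v^\top x|^pd\nu)^{1/p}$. Let $\Lambda(\nu)$ be its maximum on $\Sp$, attained at $\omega$. Since $N(\theta)=\W(\theta\sharp\nu,\delta_0)$, the profile $g=g_{\nu,\mu}$ satisfies $|g-N|\leq a-1$.

Suppose that $\Lambda:=\Lambda(\nu)\geq6a$. By the Hahn--Banach theorem, there is a linear form $\ell$ with $|\ell|\leq N$ and $\ell(\omega)=\Lambda$. Its Euclidean norm is at most $\Lambda$, so $\ell(\theta)=\Lambda\omega^\top\theta$. Write $\theta=v\cos t+\omega\sin t$, where $v$ is a unit vector orthogonal to $\omega$ and $|t|\leq\pi/2$. In these coordinates, $\U$ is proportional to $\cos^{d-2}t\,dt\,dv$.

For fixed $v$, the function $n(t)=N(\theta)$ is $\Lambda$-Lipschitz, with $n(t)\geq\Lambda|\sin t|$ and $n(\pi/2)=\Lambda$. The set $\{n\leq a\}$ thus has length at most $\pi a/\Lambda$. If it is nonempty, then $n$ crosses the interval $[2a,3a]$, so $\{2a\leq n\leq3a\}$ has length at least $a/\Lambda$. On the latter set, $|\sin t|\leq1/2$ and hence $\cos t\geq1/2$. Integrating over $v$ gives
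$$\U(g\leq1)\leq\U(N\leq a)\leq2^{d-2}\pi\,\U(2a\leq N\leq3a)\leq2^{d-2}\pi\,\U(1<g\leq4a).$$
Both $F$ and $1/F$ are bounded on $[0,4a]$. Therefore, $\E[F(g)\mathbf 1_{g\leq1}]\leq C\,\E[F(g)\mathbf 1_{g>1}]$, with $C$ independent of $\nu$. It follows that $B(g)\leq(1+C)A(g)$, that is, $\EB(\nu,\mu;f)^p\geq1/(1+C)$.

Now suppose that $\EB(\mu_k,\mu;f)\to0$, and let $g_k=g_{\mu_k,\mu}$. For large $k$, we must have $\Lambda(\mu_k)<6a$, so $g_k\leq7a$ and $\|\mu_k\|_p\leq6ad$. The bounds on $F$ and $1/F$ over $[0,7a]$ give $\E[g_k^p]\to0$. By \eqref{eq:profile}, these $g_k$ have a common Lipschitz constant, so they tend to zero uniformly.

We finish with the standard fact that $\W$-convergence is equivalent to weak convergence together with uniform integrability of $|x|^p$~\cite[Theorem 6.9]{villani}. All projections of $\mu_k$ converge in $\W$, so $\mu_k\to\mu$ weakly by the Cram\'er--Wold theorem. The coordinate projections show that each $|x_i|^p$ is uniformly integrable under $(\mu_k)$, and hence so is $|x|^p$. Thus, $\W(\mu_k,\mu)\to0$. \qed

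\subsection{Proof of Theorem~\ref{theo:ball}}
\label{subsec:ball}

In this proof, $c$ and $C$ are positive constants that may change from line to line. They may depend on $d,p,q,\varepsilon$ and on the fixed parameters $\eta,r$ below, but not on $R$, $h$, or the measures.

Let $g$ be the profile of two measures in $\PP(\BB_R)$, and let $H=\max g$. By \eqref{eq:profile}, $H\leq2R$ and $g$ is $2R$-Lipschitz. A cap of radius $sH/(2R)$ around a maximizer gives
\begin{align}
\label{eq:cap}
\U\big(g\geq(1-s)H\big)\geq c_d\,(sH/R)^{d-1},\qquad0<s\leq1.
\end{align}
The next lemma provides profiles that are as concentrated as \eqref{eq:cap} allows. Its smoothing argument follows~\cite{carlier,nilesweed}.

\begin{lemma}
\label{lem:thin}
Fix $\eta\in(0,1)$ and $r>0$. There is $C$ such that, whenever $0<h\leq R/C$, there are $\mu_1,\mu_2,\mu_3\in\PP(\BB_R)$ whose profiles $g_{ij}$ satisfy
$$g_{12},g_{23}\leq h,\qquad(2-\eta)h\leq\max g_{13}\leq2h,\qquad\E[g_{ij}^r]\leq Ch^r(h/R)^{d-1}.$$
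\end{lemma}

\begin{proof}
Choose an integer $n$ with $k:=(n+1-p)/p>(d-1)/r$. Apply Lemma~\ref{lem:linear} with $\rho=1$ on $(0,1)$ and with $\psi$ the $n$-th derivative of a nonzero function in $C_c^\infty(0,1)$. Integration by parts shows that all the $\alpha_s$ have the same moments up to order $n$. For small $s>0$,
$$\W(\alpha_{-s},\alpha_s)\geq(2-\eta)\max\{\W(\alpha_{-s},\alpha_0),\W(\alpha_0,\alpha_s)\}.$$
Fix such an $s$, and dilate $\alpha_{-s},\alpha_0,\alpha_s$ so that the maximum on the right equals $1$. Let $S_1,S_2,S_3$ have the dilated laws $\nu_1,\nu_2,\nu_3$, and let $\ell$ bound all $|S_i|$.

Let $V$ be an independent random vector with a smooth radial density supported in the unit ball of $\R^{d-1}$. Let $\mu_i$ be the law of $(hS_i,RV/2)$. It is supported in $\BB_R$ when $h\ell\leq R/2$. Coupling with a common $V$ gives $g_{ij}\leq h\W(\nu_i,\nu_j)$, with equality at $e_1$. This proves the first two claims.

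Write $\theta=(\theta_1,\theta')$, and suppose that $b:=R|\theta'|/2\geq h$. Let $\beta$ be the smooth density of $V_1$, and let $\beta_b=b^{-1}\beta(\cdot/b)$. The density of $\theta\sharp\mu_i$ is $\int\beta_b(\cdot-\theta_1hy)\,d\nu_i(y)$. Taylor's formula gives, for $w\in\R$,
$$\Big\|\beta_b(\cdot-w)-\sum_{j=0}^n\frac{(-w)^j}{j!}\beta_b^{(j)}\Big\|_{L^1}\leq(|w|/b)^{n+1}\|\beta^{(n+1)}\|_{L^1}.$$
Since the moments of the $\nu_i$ agree, the projected densities differ by at most $C(h/b)^{n+1}$ in $L^1$. They are supported in $[-(\ell+1)b,(\ell+1)b]$. Leaving their common mass in place yields $g_{ij}(\theta)^p\leq Cb^p(h/b)^{n+1}$. Together with $g_{ij}\leq2h$, this shows that, for all $\theta$,
$$g_{ij}(\theta)\leq Ch\min\left\{1,\Big(\frac{h}{R|\theta'|}\Big)^k\right\}.$$
We have $\U(|\theta'|\leq t)\leq Ct^{d-1}$. Splitting the sphere at the levels $|\theta'|=2^lh/R$ gives
$$\E[g_{ij}^r]\leq Ch^r(h/R)^{d-1}\sum_{l\geq0}2^{l(d-1-kr)},$$
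and the series converges.
\end{proof}

For both upper bounds, take three measures in $\PP(\BB_R)$ and write
$$X=g_{\mu_1,\mu_2},\quad Y=g_{\mu_2,\mu_3},\quad Z=g_{\mu_1,\mu_3},\quad m=\max\{M(X),M(Y)\},\quad H=\max Z.$$

\textbf{Upper bound in (a).} Let $R\geq3$ and $\gamma=2^{-p}$. Jensen's inequality for $t\log t$ gives $A(g)\geq B(g)\log B(g)$, so
\begin{align}
\label{eq:jensen}
1\leq B(g)\leq e^{M(g)^p}.
\end{align}
Since $\gamma Z^p\leq\max\{X^p,Y^p\}$, it follows that
\begin{align}
\label{eq:expmoments}
\E[e^{\gamma Z^p}]\leq2e^{m^p},\qquad\E[Z^pe^{\gamma Z^p}]\leq2^{p+1}m^pe^{m^p}.
\end{align}
If $H\leq1$, then $M(Z)^p\leq e\,\E[Z^p]\leq e(2m)^p$, because $\SW\leq\EB$. Suppose that $H>1$. By \eqref{eq:cap} with $s=H^{-p}$, we have $Z^p\geq H^p-p$ on a set of measure at least $\delta:=c_d(RH^{p-1})^{-(d-1)}$. The first bound in \eqref{eq:expmoments} gives $\delta e^{\gamma(H^p-p)}\leq2e^{m^p}$. As $H\leq2R$, we obtain
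$$H^p\leq C(m^p+\log R).$$
If $m\geq1$, this yields $M(Z)^p\leq H^p\leq Cm^p\log R$. If $m<1$, it yields $\delta^{-1}\leq C(R\log R)^{d-1}$. In the latter case, the second bound in \eqref{eq:expmoments} and $B(Z)\geq1$ give
$$A(Z)\leq Cm^pe^{(1-\gamma)H^p},\qquad B(Z)\geq B(Z)^{1-\gamma}\geq\big(\delta e^{H^p-p}\big)^{1-\gamma}.$$
Hence, $M(Z)^p\leq Cm^p\delta^{-(1-\gamma)}$. Combining the three cases, we find
$$K_p(f;R)^p\leq C(R\log R)^{(d-1)(1-2^{-p})}.$$

\textbf{Lower bound in (a).} Fix $\eta\in(0,1/4)$, and let $a=(1-\eta)(2-\eta)$. Define $h$ by $(ah)^p=(d-1)\log R$. For large $R$, apply Lemma~\ref{lem:thin} with $r=p$. By \eqref{eq:cap} with $s=\eta$,
$$B(g_{13})\geq c(h/R)^{d-1}e^{(ah)^p}=ch^{d-1}\longrightarrow\infty.$$
Thus, $M(g_{13})\geq1$ for large $R$, by \eqref{eq:jensen}. For $g\in\{g_{12},g_{23}\}$, we have
$$M(g)^p\leq e^{h^p}\E[g^p]\leq Ch^{p+d-1}R^{-(d-1)(1-a^{-p})}.$$
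Therefore, $\liminf_{R\to\infty}\log K_p(f;R)/\log R\geq(d-1)(1-a^{-p})/p$. Letting $\eta\to0$ proves (a).

\textbf{Upper bound in (b).} Replacing $\varepsilon$ by $1$ changes $M$ by at most a constant factor. We may thus take $F(x)=1+x^r$ with $r=pq$. If $\E[g^r]\geq1$, H\"older's inequality gives
$$M(g)^p\geq\frac{\E[g^{p+r}]}{2\E[g^r]}\geq\frac12\E[g^r]^{p/r}.$$
Hence, $B(g)\leq C(1+M(g)^r)$ for every $g$. Put $b=B(Z)^{1/r}\geq1$. From $Z\leq2\max\{X,Y\}$, we obtain
$$M(Z)^pb^r=A(Z)\leq2^{p+r}(A(X)+A(Y))\leq Cm^p(1+m^r).$$
If $m\leq1$, then $M(Z)\leq Cm$. If $m>1$, then
$$(M(Z)/m)^{p+r}\leq C(M(Z)/b)^r\leq C(H/b)^r.$$
By \eqref{eq:cap} with $s=1/2$, we have $b^{r+d-1}\geq b^r\geq cH^{r+d-1}R^{-(d-1)}$. Thus, $H/b\leq CR^{(d-1)/(r+d-1)}$. Since $r/(p+r)=q/(q+1)$, the upper bound follows.

\textbf{Lower bound in (b).} As $K_p(f;R)\geq1$, it suffices to consider large $R$. Let $h=R^{(d-1)/(r+d-1)}$, so that $h/R\to0$ and $h^r(h/R)^{d-1}=1$. Take $\mu_1,\mu_3$ from Lemma~\ref{lem:thin} with $\eta=1/2$, and let $Z=g_{13}$. The lemma and \eqref{eq:cap} give
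$$B(Z)\leq C,\qquad ch^p\leq\E[Z^{p+r}]\leq A(Z)\leq(2h)^pB(Z)\leq Ch^p.$$
In particular, $M(Z)\geq ch$.

Let $s=h^{p/(p+r)}\in[1,R]$, and let $\nu\in\PP(\BB_{2R})$ be the translate of $\mu_3$ by $se_1$. The profile $Y=g_{\nu,\mu_3}$ equals $s|\theta_1|$, so $M(Y)\leq s$ and $A(Y)\leq2s^{p+r}=2h^p$. The profile $X=g_{\mu_1,\nu}$ satisfies $X\leq Y+Z$ and $Y\leq X+Z$. Hence,
$$A(X)\leq C(A(Y)+A(Z))\leq Ch^p,\qquad cs^r\leq\E[Y^r]\leq C(\E[X^r]+1)=CB(X).$$
It follows that $M(X)^p\leq Ch^p/s^r=Cs^p$. The triple $(\mu_1,\nu,\mu_3)$ gives $K_p(f;2R)\geq ch/s=ch^{q/(q+1)}$, which proves (b).

\textbf{Part (c).} By Theorem~\ref{theo:main}(c), every finite $K$ in \eqref{eq:triangle} is violated by three empirical measures. For $f(x)=x^q$, we have $M(tg)=tM(g)$ for $t>0$. A common dilation moves the three measures into $\BB_R$ and preserves the violation. \qed

\subsection{Proof of Proposition~\ref{prop:mc}}
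\label{subsec:mc}

If $f$ is constant on $[0,(2R)^p]$, both distances equal the SW on $\PP(\BB_R)$. Suppose that it is not. The variables $a_l=|e_1^\top\theta^l|^p$ are i.i.d., and their law has support $[0,1]$. For two Dirac measures on the first axis at distance $t$, each distance has the form $t\phi(t)$. With $f_l=f(t^pa_l)$,
$$\phi(t)^p=\frac{\E[a_1f_1]}{\E[f_1]}\quad\text{for the EBSW},\qquad
\phi(t)^p=\E\left[\frac{\sum_la_lf_l}{\sum_lf_l}\right]\quad\text{for the IWSW}.$$
In both cases, $\phi(t)^p\to\E[a_1]$ as $t\to0$, because $f$ is continuous and $f(0)>0$. The difference $\phi(t)^p-\E[a_1]$ equals, respectively,
$$\frac{\E[(a_1-a_2)(f_1-f_2)]}{2\E[f_1]}\qquad\text{and}\qquad
\E\left[\frac{\sum_{k<l}(a_k-a_l)(f_k-f_l)}{L\sum_lf_l}\right].$$
Each product $(a_k-a_l)(f_k-f_l)$ is nonnegative. For $t=2R$, it is positive with positive probability, so $\phi(2R)^p>\E[a_1]$. If the triangle inequality held, dividing the diameter of $\BB_R$ along $e_1$ into $n$ equal parts would give $\phi(2R)\leq\phi(2R/n)$. Letting $n\to\infty$ gives a contradiction.

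The importance weighted random-path distance~\cite[Definition 5]{rpsw} is given by the same formula as the IWSW, with a different law of directions. For two distinct Dirac measures on the first axis, this is a von Mises--Fisher or power spherical law with fixed finite concentration and center $\pm e_1$. The law of $a_l$ again has support $[0,1]$ and does not depend on the pair. The same contradiction therefore applies. \qed

\end{document}
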